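# The Price of Hiding the Decision Rule in Federated High-Dimensional Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Can clients learn a decision rule together while the server that relays their messages fails to learn it? We answer this question for sparse linear contextual bandits with no shared keys and a passive, computationally unbounded server. We assume Gaussian reward noise, known well-conditioned sub-Gaussian context distributions, and a known but arbitrary prior. Call the rule $k$-hidden if the transcript and any $k$ further bits still leave the server with constant per-round regret. For $k$ between a constant and the horizon, every $k$-hiding policy has regret $\Omega(k)$ per client. Conversely, whenever the prior itself withstands $O(k+L)$ bits, where $L$ is a logarithm of the problem size, our construction `FedVeil` makes **any** federated policy $k$-hiding. It adds $\tilde O(k)$ regret per client, plus a total polynomial in the sparsity and $L$. The clients build their key out of the unknown parameter itself. The general construction uses exponential computation and message length. For a Gaussian example, a simpler policy attains the lower bound up to a constant when there are enough clients.

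## 1 Introduction

Federated bandits let $M$ clients share the cost of learning. When contexts are high-dimensional this saving is large, because an isolated client must find $s$ relevant features among $d$ on its own. Anonymous (n.d.) proposed `Fedego Lasso` for this setting and raised a further goal: the server should be unable to recover the clients' *decision rules*. For a group of hospitals or advertisers, the learned rule is the asset that the collaboration produces.

This goal differs from data privacy. Differential privacy protects individual records or clients, and it allows the server to learn the rule. Hiding the rule may even look impossible, since everything one client tells another passes through the server. A client's only advantage is its own short history, which may be far too short to estimate the parameter.

This paper shows that the short history is enough, and determines how long it must be.

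**Table 1:** Regret of keeping the rule $k$-hidden, for $C\le k\le T$. Here $L=\log(3dMT)$, and $R^\circ$ is the regret of any chosen policy without secrecy. All rows use Assumptions 2.1 and 2.2.

| Policy | Prior | Total regret |
|---|---|---|
| Every policy (Theorem 3.6) | Any | $\Omega(Mk)$ |
| `FedVeil` (Theorem 3.5) | Any that withstands $O(k+L)$ bits | $R^\circ+O(M(k+L)L^5)+\mathrm{poly}(s,L)$ |
| Private frames (Theorem 4.1) | Gaussian example, $k\le cs\log(2d/s)$ | $O(Mk+s\log(2d/s))$ |

**Major contributions.** (i) **A universal hiding construction.** For every prior, `FedVeil` simulates a given policy so that its transcript and $k$ bits of advice are worth no more to the server than $O(k+L)$ bits of advice alone, up to any fixed tolerance (Theorem 3.5). (ii) **A matching attack.** Against every policy, $O(t)$ bits of advice let the server nearly match a client's decisions at round $t$ (Theorem 3.6). Together these results determine the price of hiding, up to logarithms and the additive polynomial (Corollary 3.7). (iii) **A sharper example.** Under a Gaussian design and a symmetric sparse prior, the logarithms disappear and the additive term falls to $s\log(2d/s)$ (Theorem 4.1).

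**Scope.** Secrecy holds on average over the prior. We do not claim privacy for individual records. Theorem 3.5 is an information-theoretic result, and its additive polynomial has a large exponent that we have not optimized.

### 1.1 Related works

**Federated and Lasso bandits.** Our reward model follows Bastani & Bayati (2020). Huang et al. (2021) study federated linear bandits. Dubey & Pentland (2020), Zhou & Chowdhury (2023) and Huang et al. (2023) add differential privacy. None of these works aims to keep the learned parameter from the server.

**Hiding a learned model.** The closest positive results give the learners a hidden resource. In Tsitsiklis et al. (2018) and Xu et al. (2021), the adversary sees queries but not responses. Kherani & Mitra (2025) use a secret channel. Kurri et al. (2026) overcome an impossibility in secure testing by adding a shared key. Our server sees every message, and our clients start with no key.

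**Secrecy from public discussion.** Maurer (1993) and Ahlswede & Csiszár (1993) extract keys from correlated observations. Tyagi et al. (2011) characterize the functions that can be computed secretly by public discussion. These results use many independent copies of a source. Here the parameter is drawn once, so it must serve as both the secret and the source of the key.

**Borrowed ideas.** We measure secrecy by lists, following Schieler & Cuff (2016). Our attack uses the conditional independence behind the classical secret-key converses. The decoys adapt honey encryption (Juels & Ristenpart, 2014). Agreement on key symbols follows the idea of fuzzy extractors (Dodis et al., 2008) and uses the exponential shifts of Miller et al. (2013). The steering of the posterior is inspired by stochastic localization (Eldan, 2013), and our potential is a concavification (Aumann & Maschler, 1995).

**Comparison with `Fedego Lasso`.** That work states decision rule hiding as a goal without defining or proving it, and its server holds an estimate of every arm parameter. Under our assumptions, Theorem 3.6 shows that total regret polylogarithmic in $M$ cannot coexist with hiding as $M$ grows. Theorem 3.5 shows what can be achieved instead.

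### 1.2 Notations and basic problem formulation

**Bandit model.** There are $K$ arms and $T$ rounds. The parameter $\beta=(\beta_1,\dots,\beta_K)\in\mathbb R^{Kd}$ belongs to
$$\mathbb B=\{\beta:\|\beta\|\le1,\ \|\beta_a\|_0\le s\text{ for all }a\}.$$
Norms are Euclidean for vectors and tensors, and operator norms for linear maps. In each round, every client sees a context $x$, pulls an arm $a$, and receives $\langle x,\beta_a\rangle$ plus noise.

A *rule* is a map $f:\mathbb R^d\to[K]$. For $x$ drawn from the context law of client $m$, put
$$\mathrm{reg}_m(f,\beta)=\mathbb E\big[\max_a\langle x,\beta_a\rangle-\langle x,\beta_{f(x)}\rangle\big].$$
$\mathrm{Regret}_\pi(T,\beta)$ is the expected sum of these quantities over all clients and rounds. Its average over a prior $\mu$ is $\mathrm{Regret}_\pi(T)$.

**Communication.** Between rounds there is a fixed finite list of slots. In each slot, a designated client posts a message based on its past observations, its private coins and earlier posts. Everyone sees the posts. This includes star-shaped protocols, since any client can carry out the server's computations. Private coins are independent across clients.

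**Definition 1.1 (Recovery gap).** For $\beta\sim\mu$ and an integer $k\ge1$, let
$$\mathrm{Gap}_k(\pi)=\frac1M\sum_{m=1}^M\inf\ \mathbb E\min_{j\le2^k}\mathrm{reg}_m(f_j,\beta).$$
The infimum is over all possibly randomized ways to compute $2^k$ rules from the full transcript. $\mathrm{Gap}_k(\varnothing)$ denotes the same quantity with no transcript.

**Remark 1.2.** Equivalently, the server receives $k$ bits of advice from someone who knows $\beta$. This covers $k/\log_2K$ adaptive queries to a client's rule. Always $\mathrm{Gap}_k(\pi)\le\mathrm{Gap}_k(\varnothing)$. We say that the prior *withstands* $k$ bits when $\mathrm{Gap}_k(\varnothing)$ is bounded away from zero.

## 2 Federated decision making with a hidden rule

### 2.1 Resolution of three challenges

**A. The clients have no key.** Suppose the posterior contains a recognizable family of half-spaces. Clients can then use their own data to agree on a half-space containing $\beta$ without naming it. That unnamed choice becomes a key symbol.

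**B. The prior may contain no such family.** Publishing data to create one could reveal the rule. We show that there is always a message that makes progress while barely moving the posterior mean.

**C. The key is much shorter than the transcript.** Each message is posted among decoys, one for every possible key. Each wrong key then yields a self-consistent record of learning some other parameter.

### 2.2 Statistical regularity conditions

**Assumption 2.1.** Contexts are independent across clients and rounds. Each client has a fixed known context law, which may differ between clients. For some $\kappa\ge1$ and every unit vector $v$,
$$\mathbb E\exp(\langle v,x\rangle^2/\kappa^2)\le2,\qquad\mathbb E\langle v,x\rangle^2\ge\kappa^{-2}.$$

**Assumption 2.2.** Reward noises are independent $N(0,1)$ variables, independent of the contexts. The prior $\mu$ is any known distribution on $\mathbb B$.

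No margin or arm optimality condition is needed. Constants $c,C>0$ depend only on $K$ and $\kappa$, unless a subscript shows otherwise. In particular, $0\le\mathrm{reg}_m\le C$.

## 3 The `FedVeil` algorithm

Fix a base policy $\pi^\circ$, a secrecy level $k$ and a tolerance $\eta\le1/20$. Set
$$\Lambda=\lceil C_1(L+\eta^{-4})\rceil,\quad H=2Ks\Lambda,\quad W=H/\eta^2,\quad k_+=k+\Lambda,$$
$$n=C_2k_+/\eta^2,\quad n_0=\lceil C_3n\Lambda^5/\eta^4\rceil,\quad\delta=W^{-42},\quad J=\lceil W^{45}\rceil.$$
We choose $C_2,C_3$ large and then $C_1$ large. Thus $W$ exceeds any constant needed below, and
$$W\ge\Lambda/\eta^2,\qquad n\ge\eta^{-6},\qquad e^{-\Lambda}\le(dMTW)^{-100}.\tag{1}$$

Round the prior to an $e^{-\Lambda}$-net of $\mathbb B$ with at most $(3de^\Lambda)^{Ks}\le e^H$ points. If $2^k\ge e^H$, then $\mathrm{Gap}_k(\varnothing)\le\eta$ and we simply run $\pi^\circ$. We may therefore assume $k\le2H$, so that $n\le CW$.

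> **Algorithm 1: `FedVeil`**
>
> 1. Every client pulls uniformly random arms for $T_0=n_0(1+\lceil J/M\rceil)$ rounds. If $T_0\ge T$, nothing is ever posted.
> 2. After round $T_0$, clients take turns speaking in $J$ steps. Step $i$ produces a message $Y_i$ and a key symbol $Z_i$ (Section 3.2). The message is sent by `DecoyPost`. The symbol is never sent.
> 3. The clients run $\pi^\circ$ afresh on the remaining rounds and send its messages by `DecoyPost`. These messages have key symbol $0$.

### 3.1 Teamwork sampling

Each client splits its first $T_0$ rounds into batches of size $n_0$. It reserves one batch for decoding, and uses a new batch whenever it speaks in step 2.

For such a round, with arm $a$ and reward $y$, let $X=e_a\otimes x$ and $z=(\mathbb EXX^\top)^{-1}Xy$. Then $\mathbb Ez=\beta$, and $\langle v,z\rangle$ is a product of two sub-Gaussian variables. Let $\hat\beta$ be a batch average of $z$. For unit $v$, $r\ge2$ and $0<u\le1$, moment bounds and Bernstein's inequality give
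$$(\mathbb E|\langle v,z\rangle|^r)^{1/r}\le Cr,\qquad\mathbb P(|\langle v,\hat\beta-\beta\rangle|\ge u)\le2e^{-cn_0u^2}.\tag{2}$$

In the *ideal process*, $\beta$ follows the rounded prior, all clients know the key symbols, and probes have the exact laws of Lemma 3.3. All posteriors are computed in this process. On histories where the posterior is undefined, the key-building step is idle and decoys are arbitrary.

### 3.2 Rules for building the key

Let $\rho$ be the posterior given the earlier messages and key symbols, with mean $\bar\beta$ and covariance $\Sigma$. Primes denote quantities after the current step. Put $D=\mathbb E\|\bar\beta'-\bar\beta\|^2$.

**Definition 3.1.** The posterior $\rho$ is *ripe* if there are $h\ge n^{-1/2}$ and unit vectors $v_1,\dots,v_N$, with $N\le e^{nh^2}$, such that
$$\rho\big(\max_j\langle v_j,\beta-\bar\beta\rangle\ge h\big)\ge\delta.$$
Necessarily $h\le2$.

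If $\operatorname{tr}\Sigma\le\eta^2$, the step is idle. Otherwise the speaker runs `KeyHarvest` if $\rho$ is ripe, and `BlindProbe` if it is not. Idle steps and probes have $Z=0$.

**A. `KeyHarvest`: agreement on an unnamed half-space.** Let $Q(u)=\rho(\max_j\langle v_j,\beta-\bar\beta\rangle\ge u)$, and put
$$w=h/(16\Lambda),\qquad\Delta=\eta^2w/(4\Lambda).$$
Tile $[h/2,h]$ by $\Lambda$ intervals of length $8w$. Since $Q(h)\ge e^{-\Lambda}$, one of them, $[u-4w,u+4w]$, satisfies
$$Q(u-4w)\le e\,Q(u+4w).\tag{3}$$
Define scores $S_0(b)=u$ and $S_j(b)=\langle v_j,b-\bar\beta\rangle$.

> **Algorithm 2: `KeyHarvest`**
>
> The speaker draws independent exponential shifts $\xi_0,\dots,\xi_N$ of mean $w/(4nh^2\Lambda)$, conditioned on the following event $\mathcal E$: all shifts are at most $w$, and the largest $S_j(\hat\beta)+\xi_j$ exceeds all the others by at least $\Delta$.
>
> The message is $Y=\xi$, and $Z$ is the maximizing index. Each client decodes $Z$ by the same maximization, using its decoding batch.

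**Lemma 3.2.** *For every $\beta\in\mathbb B$, a given client decodes $Z$ with probability at least $1-2e^{-\Lambda}$. Moreover, for $\beta\sim\rho$,*
$$D\ge\delta/(32n),\qquad I(\beta;Y)\le C\eta^2nD.$$

*Proof.* See Section A.

**B. `BlindProbe`: progress that barely moves the mean.** Let $\psi(\beta)=(1,\beta)\otimes(1,\beta)$, with posterior mean $\bar\psi$. Note that $\|\psi\|\le2$.

**Lemma 3.3.** *Suppose $\rho$ is not ripe and $\operatorname{tr}\Sigma>\eta^2$. There is a message $Y$ such that $\rho'\le2\rho$ always, and*
$$I(\beta;Y)\ge W^{-39},\qquad D\le\frac{4I(\beta;Y)}W+\eta^2\,\mathbb E\|\bar\psi'-\bar\psi\|^2.$$
*For every $\beta$ in the net, a client can generate $Y$ from two samples with total variation error at most $e^{-\Lambda}$.*

*Proof.* See Section B, which also specifies the message. If no such message existed, high tensor powers of $\beta-\bar\beta$ would be nearly low-dimensional, and this would force ripeness.

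### 3.3 Client–server communication

View strings of key symbols from $\{0,\dots,\lfloor e^{4n}\rfloor\}$ as nodes of a tree. In slot $i$, the speaker posts a table with one entry for each node of length $i-1$. The *history* of a node $\alpha$ consists of its symbols and the entries at its proper ancestors.

> **Algorithm 3: `DecoyPost`**
>
> At the true node $(Z_1,\dots,Z_{i-1})$, enter $Y_i$. At every other node $\alpha$, independently enter a draw from the ideal conditional law of $Y_i$ given the history of $\alpha$. Clients read the entry at the node they have decoded.

**Lemma 3.4.** *In the ideal process, the tables, key and parameter can equivalently be generated in the following order.*

1. *Fill every node, from the root down, with an independent draw from its conditional law.*
2. *Walk down the tree, drawing each $Z_i$ from its conditional law given the current history and entry.*
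3. *Draw $\beta$ from the posterior given the messages and symbols on this path.*

*Proof.* In both descriptions, the messages and symbols on the path, together with $\beta$, have the ideal joint law. Given these, both descriptions generate the remaining entries by the same kernels. ∎

### 3.4 Regret and secrecy guarantees

**Theorem 3.5 (Hiding).** *Under Assumptions 2.1 and 2.2, for every $\eta\in(0,1)$, $k\ge1$ and policy $\pi^\circ$, there is a policy $\pi$ such that, for every $\beta\in\mathbb B$,*
$$\mathrm{Regret}_\pi(T,\beta)\le\mathrm{Regret}_{\pi^\circ}(T,\beta)+C_\eta M(k+L)L^5+C_\eta(sL)^{51},$$
*and*
$$\mathrm{Gap}_k(\pi)\ge\mathrm{Gap}_{\lceil C_\eta(k+L)\rceil}(\varnothing)-\eta.$$

*Proof.* See Section C.

**Theorem 3.6 (Recovery).** *Under the same assumptions, fix any policy $\pi$, client $m$, round $t$ and $k\ge1$. Let $r_{m,t}(\beta)$ be that client's expected regret in that round. Without using the prior, the server can compute a random list such that, for every $\beta\in\mathbb B$,*
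$$\mathbb E_\beta\min_{j\le2^k}\mathrm{reg}_m(f_j,\beta)\le r_{m,t}(\beta)+Ct/k.$$
*Consequently, if $\mathrm{Gap}_k(\pi)\ge g$, then*
$$\mathrm{Regret}_\pi(T)\ge\tfrac12Mg\min\{T,\lfloor cgk\rfloor\}.$$

*Proof.* See Section D.

Taking $\eta=g$ in Theorem 3.5 (or $\eta=1/2$ if $g\ge1$) gives the price of hiding.

**Corollary 3.7.** *Under the same assumptions, suppose $\mathrm{Gap}_{k_0}(\varnothing)\ge2g>0$. Let $R^*$ be the optimal Bayes regret, and let $R_k^*$ be the optimum subject to $\mathrm{Gap}_k\ge g$. If $C_g\le k\le T$ and $C_g(k+L)\le k_0$, then*
$$\max\{R^*,c_gMk\}\le R_k^*\le R^*+C_gM(k+L)L^5+C_g(sL)^{51}.$$

## 4 A Gaussian example

Let $K=2$ and $x\sim N(0,I_d)$, and let $s\le d$ be powers of two. Split the coordinates into $s$ equal cells. Draw $\gamma$ uniformly among vectors with exactly one nonzero entry per cell, equal to $\pm s^{-1/2}$. Set $\beta=(\gamma/2,-\gamma/2)$.

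**Theorem 4.1.** *In this example, for $1\le k\le cs\log(2d/s)$ and all $M,T$, some policy satisfies*
$$\mathrm{Gap}_k(\pi)\ge\frac1{4\sqrt{2\pi}},\qquad\mathrm{Regret}_\pi(T)\le C\big(Mk+s\log(2d/s)\big).$$

*Proof.* See Section E. Each client reports its data in a private coordinate frame.

This prior therefore withstands $cs\log(2d/s)$ bits. By Theorem 3.6, the optimal regret for this gap is $\Theta(Mk)$ whenever also $C\le k\le T$ and $Mk\ge s\log(2d/s)$. The same theorem shows that silent clients pay $\Omega(Ms\log(2d/s))$ when $T\ge s\log(2d/s)\ge C$. Hiding thus interpolates linearly between full cooperation and isolation.

## 5 Conclusion

Under our assumptions, decision rule hiding is possible without keys or computational hardness. Its price is one unit of regret per client for each bit of advice to be withstood, up to logarithms and an additive polynomial. It remains open whether the general construction can be made efficient, and whether it can work without a known prior.

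## References

R. Ahlswede and I. Csiszár. Common randomness in information theory and cryptography I: Secret sharing. *IEEE Trans. Inf. Theory*, 1993.

Anonymous. Federated high-dimensional online decision making. Manuscript under review, n.d.

R. Aumann and M. Maschler. *Repeated Games with Incomplete Information*. MIT Press, 1995.

H. Bastani and M. Bayati. Online decision making with high-dimensional covariates. *Operations Research*, 2020.

Y. Dodis, R. Ostrovsky, L. Reyzin and A. Smith. Fuzzy extractors. *SIAM J. Comput.*, 2008.

A. Dubey and A. Pentland. Differentially-private federated linear bandits. arXiv:2010.11425, 2020.

R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 2013.

R. Huang, W. Wu, J. Yang and C. Shen. Federated linear contextual bandits. *NeurIPS*, 2021.

R. Huang et al. Federated linear contextual bandits with user-level differential privacy. arXiv:2306.05275, 2023.

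A. Juels and T. Ristenpart. Honey encryption: Security beyond the brute-force bound. *EUROCRYPT*, 2014.

N. Kherani and U. Mitra. ModShift: Model privacy via designed shifts. arXiv:2507.20060, 2025.

G. Kurri, V. Narayanan, V. Prabhakaran and K. Sahasranand. Secure distributed hypothesis testing. arXiv:2605.29760, 2026.

U. Maurer. Secret key agreement by public discussion from common information. *IEEE Trans. Inf. Theory*, 1993.

G. Miller, R. Peng and S. Xu. Parallel graph decompositions using random shifts. *SPAA*, 2013.

C. Schieler and P. Cuff. The henchman problem: Measuring secrecy by the minimum distortion in a list. *IEEE Trans. Inf. Theory*, 2016.

J. Tsitsiklis, K. Xu and Z. Xu. Private sequential learning. *COLT*, 2018.

H. Tyagi, P. Narayan and P. Gupta. When is a function securely computable? *IEEE Trans. Inf. Theory*, 2011.

J. Xu, K. Xu and D. Yang. Learner-private convex optimization. arXiv:2102.11976, 2021.

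X. Zhou and S. R. Chowdhury. On differentially private federated linear contextual bandits. arXiv:2302.13945, 2023.

## A Proof of Lemma 3.2

**Step 1. Agreement.** Call a batch estimate *accurate* if $\max_j|\langle v_j,\hat\beta-\beta\rangle|<\Delta/4$. Since $\Delta=\eta^2h/(64\Lambda^2)$ and $nh^2\ge1$, inequality (2) bounds the failure probability by
$$2\exp(nh^2-cC_3nh^2\Lambda)\le e^{-\Lambda}.$$
Two accurate estimates give scores that differ by less than $\Delta/2$. On $\mathcal E$ they therefore select the same index.

**Step 2. Information in the shifts.** Fix $\hat\beta$ and consider unconditioned shifts. The ratio of $\Delta$ to their mean is $\eta^2nh^2$. By memorylessness, the probability that $j$ leads by $\Delta$ is at least $e^{-\eta^2nh^2}$ times the probability that $j$ leads. Also,
$$\mathbb P(\max_j\xi_j>w)\le(N+1)e^{-4nh^2\Lambda}\le e^{-2nh^2\Lambda}.$$
Summing over $j$ gives $-\log\mathbb P(\mathcal E\mid\hat\beta)\le\eta^2nh^2+2e^{-\Lambda}$.

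If $\max_{j\ge1}S_j(\hat\beta)\le u-2w$, index $0$ leads by $\Delta$ whenever all shifts are at most $w$. The bound then improves to $2e^{-\Lambda}$. Put $q=Q(u+4w)\ge\delta$. By Step 1 and (3), this condition fails with probability at most $eq+e^{-\Lambda}$.

The divergence of the conditioned shifts from the unconditioned ones is $-\log\mathbb P(\mathcal E\mid\hat\beta)$. Hence, using (1),
$$I(\beta;Y)\le I(\hat\beta;Y)\le\mathbb E[-\log\mathbb P(\mathcal E\mid\hat\beta)]\le C\eta^2nh^2q.\tag{4}$$

**Step 3. Movement of the mean.** Put $v_0=0$ and $p=\mathbb P(Z\ne0)$. When the speaker is accurate, two implications hold:

- If $\max_j\langle v_j,\beta-\bar\beta\rangle\ge u+4w$, then $Z\ne0$.
- If $Z\ne0$, then $\langle v_Z,\beta-\bar\beta\rangle\ge u-2w\ge h/2$.

The first gives $p\ge q-e^{-\Lambda}\ge q/2$. The second, with (1) and Cauchy–Schwarz, gives
$$ph/4\le ph/2-3e^{-\Lambda}\le\mathbb E\langle v_Z,\beta-\bar\beta\rangle=\mathbb E\langle v_Z,\bar\beta'-\bar\beta\rangle\le\sqrt{pD}.$$
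Thus $D\ge qh^2/32\ge\delta/(32n)$. Combining this with (4) completes the proof. ∎

## B Proof of Lemma 3.3

Consider a $\pm1$ bit with conditional mean $f(\beta)$, where $|f|\le1/3$. It multiplies the posterior by $(1\pm f)/(1\pm\bar f)\le2$. For any vector-valued function $g$, direct calculation and Pinsker's inequality give
$$\mathbb E\|\bar g'-\bar g\|^2=\frac{\|\operatorname{Cov}(g,f)\|^2}{1-\bar f^2},\qquad I(\beta;\text{bit})\ge\tfrac12\operatorname{Var}f.\tag{5}$$

Put $\theta=\beta-\bar\beta$, $\sigma=W^{-3}$ and $\varepsilon=W^{-16}$. Let $P$ project onto the eigenspaces of $\Sigma$ with eigenvalue at most $1/W$. Since $\operatorname{tr}\Sigma\le1$, the rank of $I-P$ is at most $W$.

**Step 1. The case $\operatorname{tr}(\Sigma P)\ge\varepsilon$.** Call a feature vector $X$ *good* if $\sigma|\langle X,Pb\rangle|\le1/3$ for every net point $b$. This fails with probability at most $2e^{H-cW^6}\le e^{-\Lambda}$.

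The message is a fresh $X$ together with a bit of mean
$$f(\beta)=\sigma\langle X,P\beta\rangle\mathbf 1\{X\text{ good}\}.$$
For good $X$, we have $\|\operatorname{Cov}(\beta,f)\|^2=\sigma^2\|\Sigma PX\|^2\le(\operatorname{Var}f)/W$. So (5) gives $D\le4I(\beta;Y)/W$. Since $\mathbb E(X^\top\Sigma PX)^2\le C$, it also gives
$$I(\beta;Y)\ge\tfrac12\sigma^2(c\varepsilon-Ce^{-\Lambda/2})\ge W^{-39}.$$

**Step 2. The case $\operatorname{tr}(\Sigma P)<\varepsilon$.** Let $\Gamma=\operatorname{Cov}(\psi)$ and $\Xi=\operatorname{Cov}(\beta,\psi)$. Steps 3 and 4 show that some unit tensor $F$ satisfies
$$\|\Gamma F\|^2\ge\eta^{-2}\|\Xi F\|^2+\varepsilon^2.\tag{6}$$
The message is a bit of mean $f=\sigma\langle F,\psi\rangle$. By (5) and (6), $D\le\eta^2\mathbb E\|\bar\psi'-\bar\psi\|^2$. Since $\|\Gamma\|\le4$, we also have $I(\beta;Y)\ge\sigma^2\|\Gamma F\|^2/8\ge W^{-39}$.

**Step 3. If (6) fails, tensor powers are nearly affine.** Suppose no unit $F$ satisfies (6). Then the map $(\eta^{-1}\Xi F,\varepsilon F)\mapsto\Gamma F$ extends to a linear contraction. Therefore
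$$\Gamma=B\Xi+\varepsilon B_0,\qquad\|B\|\le1/\eta,\quad\|B_0\|\le1.$$
Let $R$ be the coordinate projection with $R\psi=\beta$, so that $\Xi=R\Gamma$. The residual
$$\zeta=(I-BR)(\psi-\bar\psi)=\psi-\bar\psi-B\theta$$
has covariance $\varepsilon B_0(I-BR)^\top$, whose norm is at most $2\varepsilon/\eta$.

The vector $\psi(\beta-P\theta)$ lies in a fixed subspace of dimension at most $(W+1)^2$. Its mean squared distance from $\psi(\beta)$ is at most $C\varepsilon$. So $\zeta$ has mean squared distance at most $C\varepsilon/\eta^2$ from a subspace of that dimension, and
$$\mathbb E\|\zeta\|^2\le2(W+1)^2\varepsilon/\eta+C\varepsilon/\eta^2\le CW^{-13}.$$

Now $\theta\otimes\theta$ is the image of $\psi$ under a linear map of norm at most $2$. Hence
$$\theta\otimes\theta=b+B'\theta+\zeta',\qquad\|b\|\le1,\quad\|B'\|\le2/\eta,\quad(\mathbb E\|\zeta'\|^2)^{1/2}\le\tau:=CW^{-13/2}.$$
We claim that $\theta^{\otimes p}=b_p+B_p\theta+\zeta_p$ for every $p\ge1$, with
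$$\|b_p\|,\ \|B_p\|\le(3/\eta)^{p-1},\qquad(\mathbb E\|\zeta_p\|^2)^{1/2}\le(3/\eta)^{p-1}\tau.$$
The case $p=1$ is trivial. The induction step follows from $\|\theta\|\le2$ and
$$\theta^{\otimes(p+1)}=b_p\otimes\theta+(B_p\otimes I)(b+B'\theta+\zeta')+\zeta_p\otimes\theta.$$
Finally, replace $B_p\theta$ by $B_p(I-P)\theta$. This shows that $\theta^{\otimes p}$ has mean squared distance at most $\eta^{-4p}\tau^2$ from a subspace of dimension at most $W+1$.

**Step 4. The contradiction.** Let $p$ be the least integer with $\eta^p\le1/(20W)$. Then $\eta^{-p}\le20W/\eta\le W^2$, and so $\eta^{-4p}\tau^2\le\eta^{2p}/2$.

The second moment matrix of $\theta^{\otimes p}$ has trace $\mathbb E\|\theta\|^{2p}\ge\eta^{2p}$. Its compression to the subspace of Step 3 thus has trace at least $\eta^{2p}/2$. The squared Frobenius norm of the whole matrix is $\mathbb E\langle\theta,\tilde\theta\rangle^{2p}$, where $\tilde\theta$ is an independent copy. Consequently,
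$$\eta^{-4p}\,\mathbb E\langle\theta,\tilde\theta\rangle^{2p}\ge\frac1{4(W+1)}.$$

On the other hand, $\rho$ is not ripe. Taking $N=1$ gives $\rho(|\langle v,\theta\rangle|\ge n^{-1/2})<2\delta$ for every unit $v$. Conditioning on $\tilde\theta$ and using $n\ge\eta^{-6}$, we get
$$\eta^{-4p}\,\mathbb E\langle\theta,\tilde\theta\rangle^{2p}\le\Big(\frac4{n\eta^4}\Big)^p+2\delta\Big(\frac{16}{\eta^4}\Big)^p\le\frac1{20W}+2\delta W^{10}.$$
The two bounds are incompatible. This proves (6).

**Step 5. Implementation.** Take two independent samples, with associated variables $(X,y,z)$ and $z'$. In the two cases, respectively, use
$$A=y-\langle X,(I-P)z'\rangle,\qquad A=\langle F,(1,z)\otimes(1,z')\rangle.$$
The first has conditional mean $\langle X,P\beta\rangle$ given $X$. The second has mean $\langle F,\psi(\beta)\rangle$.

Both satisfy $(\mathbb E|A|^r)^{1/r}\le C\sqrt W r^2$ for $r\ge2$. For the first, condition on $X$, apply (2), and use the rank bound on $I-P$. For the second, condition on $z'$, apply (2), and expand $\|F(1,z')\|^2$ in the singular vectors of $F$.

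The client sends a bit whose mean is $\sigma A$ clipped to $[-1,1]$. In the first case, it sends a fair bit if $X$ is not good. The total variation error is at most
$$\mathbb E(|\sigma A|-1)_+\le\mathbb E|\sigma A|^\Lambda\le(CW^{-1/2})^\Lambda\le e^{-\Lambda}.\qquad∎$$

## C Proof of Theorem 3.5

We prove secrecy with error $C\eta$. Rescaling $\eta$ then gives the statement.

**Step 1. Regret and reduction to the ideal process.** If clients are handed the true key, the resulting process is independent of their decoding batches, given $\beta$. By Lemma 3.2, the actual process therefore has no decoding error, except with probability $2MJe^{-\Lambda}$.

When there is no error, the last stage runs $\pi^\circ$ exactly. The extra regret is thus at most $CMT_0+1\le C(M+J)n_0$. We have $n_0\le C_\eta(k+L)L^5$ and $Jn_0\le CW^{51}$, which proves the regret bound.

Rounding $\beta$ changes the law of the data by at most $C\sqrt{MT}e^{-\Lambda}$ in total variation, and changes each $\mathrm{reg}_m$ by at most $Ce^{-\Lambda}$. Probe errors total at most $Je^{-\Lambda}$. By (1), it suffices to prove secrecy for the ideal process. From now on, $\mu$ is the rounded prior.

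**Step 2. Budgets.** The posterior means of $\beta$ and $\psi$ are martingales. Their expected squared increments sum to at most $1$ and $4$, respectively. The information gains sum to at most $H$. Lemmas 3.2 and 3.3 therefore give
$$\mathbb E\sum_{\text{probes}}D\le8\eta^2,\qquad\mathbb E\sum_{\text{harvests}}I(\beta;Y)\le C\eta^2n,\qquad\mathbb E\#\{\text{probes}\}\le W^{40}.\tag{7}$$
The expected number of harvests is at most $32n/\delta\le CW^{43}$. If $\operatorname{tr}\Sigma_J>\eta^2$ after step $J$, then none of the $J$ steps was idle. By Markov's inequality this has probability at most $\eta$. Hence
$$\mathbb E\sqrt{\operatorname{tr}\Sigma_J}\le2\eta.\tag{8}$$

**Step 3. A potential.** Fix a client and its context law. Define
$$V(b)=\mathbb E\max_a\langle x,b_a\rangle,\qquad\tilde V(b)=\eta\,\mathbb E\log\sum_ae^{\langle x,b_a\rangle/\eta}.$$
The function $V$ is $C$-Lipschitz, $V\le\tilde V\le V+C\eta$, and $0\preceq\nabla^2\tilde V\preceq(C/\eta)I$. Put $\lambda=\eta/k_+$ and
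$$\Phi(\rho)=\sup_U\big\{\mathbb E\tilde V(\mathbb E[\beta\mid U])-\lambda I(\beta;U)\big\},$$
where $\beta\sim\rho$ and $U$ ranges over finite-valued randomized observations of $\beta$.

Write $\mathrm{Ent}$ for Shannon entropy. Then $\Phi+\lambda\,\mathrm{Ent}$ is the least concave majorant of $\rho\mapsto\tilde V(\bar\beta)+\lambda\,\mathrm{Ent}(\rho)$. By Jensen's inequality, every observation $O$ satisfies
$$\mathbb E\Phi(\rho')\le\Phi(\rho)+\lambda I(\beta;O).\tag{9}$$

Probes satisfy a different bound. After a probe, Lemma F.2 and the Hessian bound give, for every $U$,
$$\mathbb E\tilde V(\mathbb E[\beta\mid U])\le\tilde V(\bar\beta')+\frac C\eta\Big(\frac{I(\beta;U)}n+\Lambda\delta\Big).$$
Since $\lambda n=C_2/\eta$ with $C_2$ large, it follows that $\Phi(\rho')\le\tilde V(\bar\beta')+C\Lambda\delta/\eta$. Using the Hessian bound again, and $\tilde V(\bar\beta)\le\Phi(\rho)$, we obtain
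$$\mathbb E\Phi(\rho')\le\Phi(\rho)+(C/\eta)(D+\Lambda\delta).\tag{10}$$

**Step 4. A censored observer.** Let $p(\alpha)$ be the probability, given the tables, that the true path passes through $\alpha$. By Lemma 3.4, it is determined by the history of $\alpha$. Call $\alpha$ *heavy* if $p(\alpha)\ge e^{-k_+}$, and *light* otherwise.

Consider an observer who sees the true pairs $(Y_i,Z_i)$ while the path remains heavy. At the first step that makes the path light, it sees $(Y_i,*)$ and stops. Otherwise it stops after step $J$. Let $\rho^{\rm end}$ be its final posterior.

By Lemma 3.4, the conditional entropies of its symbols, each given its past and the current message, sum to the entropy of its symbol string given the tables. That string is determined by its last heavy node. There are at most $(J+1)e^{k_+}$ such nodes, so this entropy is at most $2k_+$.

Apply (9) at harvests and (10) at probes, and sum using (7):
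$$\mathbb E\Phi(\rho^{\rm end})\le\Phi(\mu)+\lambda(2k_++C\eta^2n)+\frac C\eta(8\eta^2+\Lambda\delta W^{40})\le\Phi(\mu)+C\eta.\tag{11}$$

**Step 5. The decoys hide the rest.** A rule $f$ earns $\langle g_f,\beta\rangle$, where $g_f=\mathbb E[e_{f(x)}\otimes x]$ has norm at most $C$. For a nonnegative measure $\nu$, let
$$\mathrm{Val}_k(\nu)=\sup_{f_1,\dots,f_{2^k}}\int\max_j\langle g_{f_j},\beta\rangle\,d\nu.$$
This functional is subadditive and positively homogeneous. Taking $U$ to be the best index in a list shows that, for probability measures,
$$\mathrm{Val}_k(\rho)\le\Phi(\rho)+\lambda k\le\Phi(\rho)+\eta.\tag{12}$$

The *frontier* consists of the heavy nodes of length $J$ and the light children of heavy nodes of length less than $J$. Reveal the entries above the frontier, from the root down, and condition on them. By Lemma 3.4, the subtrees at frontier nodes are then independent.

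Let $\rho_\alpha$ be the posterior given that the path passes through $\alpha$ and given its history. Let $\rho_\alpha^+$ condition also on its subtree. The measures $\rho_\alpha^+$ are conditionally independent, with means $\rho_\alpha$. The server's posterior is
$$\rho^{\rm srv}=\sum_{\alpha\in\text{frontier}}p(\alpha)\rho_\alpha^+.$$

*Light nodes.* For a fixed list, its integral against $\sum_{\rm light}p(\alpha)(\rho_\alpha^+-\rho_\alpha)$ is a sum of independent centered terms bounded by $Cp(\alpha)$. Also $\sum_{\rm light}p(\alpha)^2\le e^{-k_+}$. Lists of vectors $g_f$ admit an $\eta$-net of log-cardinality at most $2^kKd\log(C/\eta)$. By Hoeffding's maximal inequality, the expected supremum over lists is at most
$$2\eta+C\sqrt{2^kKd\log(C/\eta)\,e^{-k-\Lambda}}\le C\eta.$$
We may therefore replace $\rho_\alpha^+$ by $\rho_\alpha$ at all light nodes, at cost $C\eta$. Now merge light siblings. Each normalized merged measure is exactly the censored observer's posterior upon seeing $*$, and we apply (12) to it.

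*Heavy nodes.* Averaging over the subtree gives
$$\mathbb E\,\mathrm{Val}_k(\rho_\alpha^+)\le\int V\,d\rho_\alpha\le\Phi(\rho_\alpha)+C\sqrt{\operatorname{tr}\operatorname{Cov}(\rho_\alpha)}.$$

Adding the two parts and using (8) and (11), we conclude that
$$\mathbb E\,\mathrm{Val}_k(\rho^{\rm srv})\le\mathbb E\Phi(\rho^{\rm end})+C\eta\le\Phi(\mu)+C\eta.\tag{13}$$

**Step 6. Removing the transcript.** Choose $U$ within $\eta$ of the supremum defining $\Phi(\mu)$. Since $|\tilde V|\le C$ on the unit ball, $I(\beta;U)\le C/\lambda$. The greedy rule for $\mathbb E[\beta\mid U]$ has expected reward $\mathbb EV(\mathbb E[\beta\mid U])\ge\Phi(\mu)-C\eta$.

Apply Lemma F.1 to the law of $U$ given $\beta$ and to its marginal law, with $k'=\lceil k_+/\eta^2\rceil$. This gives a list of $2^{k'}$ rules, independent of $\beta$, that loses only a further $C\eta$. With (13),
$$\mathbb E\,\mathrm{Val}_k(\rho^{\rm srv})\le\mathrm{Val}_{k'}(\mu)+C\eta.$$
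Subtract both sides from $\mathbb EV(\beta)$ and average over clients. The result is $\mathrm{Gap}_k(\pi)\ge\mathrm{Gap}_{k'}(\varnothing)-C\eta$. ∎

## D Proof of Theorem 3.6

**Step 1. The attack.** Let $\omega_m$ consist of client $m$'s coins, together with its contexts and all $K$ potential rewards before round $t$. Let $\Pi$ be the posts before that round. The client's current rule is a function of $(\omega_m,\Pi)$.

The server draws $2^k$ independent copies of $\omega_m$ from its conditional law given $\Pi$ under $\beta=0$. It lists the corresponding rules.

**Step 2. The divergence.** Under $\mathbb P_0$, the states $\omega_1,\dots,\omega_M$ are independent. They remain independent given $\Pi$, by induction over posts, because each post is a function of one state and earlier posts.

The likelihood ratio $d\mathbb P_\beta/d\mathbb P_0$ is a product $\prod_j\ell_j(\omega_j)$ of positive factors. Put $A_j=\mathbb E_0[\ell_j\mid\Pi]$. Relative to $\mathbb P_0$, the law of $\Pi$ under $\mathbb P_\beta$ has density $\prod_jA_j$, and the conditional law of $\omega_m$ has density $\ell_m/A_m$. Moreover,
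$$\mathbb E_\beta[1/A_m]=\mathbb E_0\prod_{j\ne m}A_j=\mathbb E_0\prod_{j\ne m}\ell_j=1,$$
so $\mathbb E_\beta\log A_m\ge0$ by Jensen's inequality. The expected divergence between the two conditional laws is therefore at most
$$\mathbb E_\beta\log\ell_m=\frac{t-1}2\sum_a\mathbb E\langle x,\beta_a\rangle^2\le C(t-1).$$
Lemma F.1 gives the first claim.

**Step 3. Cumulative regret.** Average the first claim over the prior and the clients. If $\mathrm{Gap}_k(\pi)\ge g$, every round $t\le gk/(2C)$ has total expected regret at least $Mg/2$. Summing over these rounds gives the second claim. ∎

## E Proof of Theorem 4.1

**Step 1. Private frames.** Choose powers of two $\ell\le s$ and $r\le d/s$, and arrange the cells in $\ell$ equal blocks. Let $G=(\mathbb Z_2\times\mathbb Z_r)^\ell$. Its $b$-th factor flips all signs in block $b$, and cyclically shifts each cell of that block by a common multiple of $d/(sr)$.

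The possible values of $\log|G|=\ell\log(2r)$ range from $\log2$ to $s\log(2d/s)$, with consecutive ratios at most $2$. For a large constant $C_4$, we may thus arrange $C_4k\le\log|G|\le2C_4k$.

Client $m$ privately draws a uniform $g_m\in G$. Put $\gamma_m=g_m\gamma$. After each round the client posts $(g_mx,\pm2y)$, with the plus sign for arm 1. This is a regression sample with standard Gaussian design, parameter $\gamma_m$ and noise variance $4$. The client pulls arm 1 exactly when $\langle g_mx,\bar\gamma_m\rangle>0$, where $\bar\gamma_m$ is the posterior mean given all posts.

**Step 2. Regret.** A linear rule at angle $\varphi$ from the optimal one has regret $(1-\cos\varphi)/\sqrt{2\pi}$. So the client's regret in a round is at most $C\|\gamma_m-\bar\gamma_m\|^2$.

Consider its next post $(x',y')$. Let $v$ be the direction of $\gamma_m-\bar\gamma_m$ just before that post. The means of $\langle v,x'\rangle y'$ under the true and predictive laws differ by $\|\gamma_m-\bar\gamma_m\|$, and both second moments are bounded. By Cauchy–Schwarz, the squared Hellinger distance between these laws is at least $c\|\gamma_m-\bar\gamma_m\|^2$. The same then holds for their divergence.

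Expected posterior variance decreases as posts accumulate. Hence the information in a client's post at round $t$ is at least $c$ times its expected regret at round $t+1$. The total information is at most the entropy of $(\gamma_1,\dots,\gamma_M)$, which is at most $s\log(2d/s)+M\log|G|$. The first round adds at most $CM$. This proves the regret bound.

**Step 3. Secrecy.** The law of the transcript depends on $\gamma$ only through its $G$-orbit. Reveal this orbit to the server. Conditionally,
$$\gamma=\ell^{-1/2}\sum_{b=1}^\ell\epsilon_be_{b,i_b},$$
where the signs $\epsilon_b$ and indices $i_b\in\mathbb Z_r$ are independent and uniform, and the vectors $e_{b,i}$ are orthonormal.

Encode a rule as $f(x)\in\{\pm1\}$. Its regret is $(1-\langle\gamma,u\rangle)/\sqrt{2\pi}$, where $u=\sqrt{\pi/2}\,\mathbb E[f(x)x]$ has norm at most $1$. We bound $\mathbb P(\langle\gamma,u\rangle\ge1/2)$ in two ways.

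- Hoeffding's inequality for the signs gives the bound $e^{-\ell/8}$.
- At most $16\ell$ pairs $(b,i)$ satisfy $|\langle u,e_{b,i}\rangle|\ge1/(4\sqrt\ell)$. The other pairs contribute at most $1/4$ to $\langle\gamma,u\rangle$. By Cauchy–Schwarz, the event requires at least $\ell/16$ of the chosen pairs to be of the first kind. Their expected number is at most $16\ell/r$, so Chernoff's inequality gives the bound $(256e/r)^{\ell/16}$.

The smaller bound is at most $|G|^{-c}\le2^{-k-1}$ when $C_4$ is large. With probability at least $1/2$, all $2^k$ listed rules therefore have regret at least $1/(2\sqrt{2\pi})$. ∎

## F Supporting lemmas

**Lemma F.1.** *Let $\nu,\nu_0$ be probability measures and let $\phi$ take values in $[0,1]$. For $k\ge1$ and independent $U_1,\dots,U_{2^k}\sim\nu_0$,*
$$\mathbb E\min_j\phi(U_j)\le\int\phi\,d\nu+C\,\frac{\mathrm{KL}(\nu\|\nu_0)+1}k.$$

*Proof.* Fix $u\in[0,1]$ and put $q=\nu_0(\phi\le u)$. If $q\ge2^{-k/2}$, then $\mathbb P(\min_j\phi(U_j)>u)\le\exp(-2^{k/2})\le C/k$. Otherwise, data processing gives $\nu(\phi\le u)\log(1/q)\le\mathrm{KL}+\log2$, and so $\nu(\phi>u)\ge1-C(\mathrm{KL}+1)/k$. In both cases,
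$$\mathbb P(\min_j\phi(U_j)>u)\le\nu(\phi>u)+C(\mathrm{KL}+1)/k.$$
Integrate over $u$. ∎

**Lemma F.2.** *Suppose $\rho$ is not ripe and $\rho'\le2\rho$. For $\beta\sim\rho'$ and every observation $U$,*
$$\mathbb E\|\mathbb E[\beta\mid U]-\bar\beta'\|^2\le C\,I(\beta;U)/n+C\Lambda\delta.$$

*Proof.* Put $\theta=\beta-\bar\beta$. There are at most $\Lambda$ levels $h=2^jn^{-1/2}\le2$ with $j\ge0$. At each level, greedily select half-spaces $\{\langle v,\theta\rangle\ge h\}$, with $v$ a unit vector, as long as one covers new $\rho$-mass greater than $e^{-nh^2}$. Fewer than $e^{nh^2}$ are selected. Since $\rho$ is not ripe, their union has mass less than $\delta$.

Let $\mathcal G$ be the complement of all selected half-spaces. Then $\rho(\mathcal G^c)\le\Lambda\delta$. By the stopping rule, for every unit $v$ and $u>0$,
$$\rho'\big(|\langle v,\theta\mathbf 1_{\mathcal G}\rangle|\ge u\big)\le4e^{-nu^2/4}.$$
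Under $\rho'$, the centered version of $\theta\mathbf 1_{\mathcal G}$ therefore has log moment generating function at most $C\|v\|^2/n$ at every vector $v$.

By the Donsker–Varadhan inequality, changing $\rho'$ to a law $\nu$ shifts the mean of $\theta\mathbf 1_{\mathcal G}$ by a squared norm of at most $C\,\mathrm{KL}(\nu\|\rho')/n$. Apply this to the posterior given $U$ and average. The remainder $\theta\mathbf 1_{\mathcal G^c}$ has second moment at most $8\Lambda\delta$, which accounts for the last term. ∎
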